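# How Often Must the Decision-Maker Be Interrupted? Optimal Regret Exponents for Preference Exploration at Regular Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization with preference exploration, in which experiments on an outcome function $f:[0,1]^d\to\mathbb R^k$ alternate with stages where a decision-maker compares outcome vectors. We determine the optimal polynomial rate of simple regret for every fixed number of stages. We assume independent Matérn priors of smoothness above 2 for the outcomes and the utility. Rates hold in probability, conditional on a unique, interior, nondegenerate optimum with nonzero utility gradient. The lower bound covers all policies, including those that are fully sequential within each stage.

Let $p=\min\{d,k-1\}$, and take Matérn-5/2 priors and $n$ observations per stage. Without noise, the optimal regret with $r$ preference stages is $n^{-\frac6p((9/4)^r-1)+o(1)}$, so every further interruption helps. With probit comparison noise, $\log_{9/4}p+O(1)$ preference stages are necessary and sufficient to match the exponent of unrestricted interleaving. One stage suffices exactly when $p\le7$ for exact experiments, and exactly when $p\le2$ for noisy ones. With probit noise and a squared exponential utility prior, one stage suffices in every dimension.

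## 1 INTRODUCTION

Bayesian optimization (BO) is often applied to experiments with several outcomes, whose relative importance is known only to a human decision-maker (DM). Lin et al. (2022) proposed *BO with preference exploration* (BOPE) for this situation. The goal is to solve
$$\max_{x\in\mathcal X}F(x),\qquad F=g\circ f,$$
where the outcome function $f$ and the utility function $g$ are both unknown. *Experimentation* stages evaluate $f$. *Preference exploration* (PE) stages ask the DM to compare pairs of outcome vectors, which may be hypothetical.

Every PE stage interrupts the DM, so a user of BOPE must decide how many to schedule. Lin et al. found no significant difference between one and three PE stages for their strategies in simulation. They also suggested that better acquisition functions could improve sample complexity. Their theorems concern a single query. They leave open how much any strategy can achieve on a given schedule, and whether better queries can replace a further interruption.

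We answer both questions at the level of regret exponents, for smooth Matérn priors and regular optima (§3). The obstacle is that the two functions locate each other. The DM's preferences matter most near the optimal outcome, whose position depends on $f$. Experiments matter most near the optimal design, whose position depends on $g$. However adaptive a stage is, it must spread its observations over the uncertainty left in the function that it cannot observe.

**Contributions.** In the setting of §3:

- We prove a regret lower bound for every fixed number of stages, with or without noise in either kind of observation (Theorem 1). It holds for draws from the prior and applies to every policy, including the Bayes optimal one.
- We construct a policy with the same exponent (Theorem 2).
- We deduce how many PE stages are needed when smoothness and budgets are equal. Without noise, no fixed number is optimal. With probit noise, the number is logarithmic in $\min\{d,k-1\}$ (Corollaries 1 and 2).
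- We show that with probit noise and a squared exponential utility prior, which is the model fitted by Lin et al., one PE stage gives the optimal exponent (Theorem 3).

## 2 OTHER RELATED WORK

The decomposition into outcomes and an uncertain utility appears in Astudillo and Frazier (2020). Astudillo et al. (2023) extend the one-step analysis of Lin et al. and prove a convergence rate on finite domains. Wu and Gardner (2026) compute the knowledge gradient under probit noise. Kayal et al. (2025) give regret bounds for direct comparisons of designs. None of these results restricts the alternation between two unknown functions.

The closest work concerns one function observed in *nonadaptive* batches. Li and Scarlett (2022) treat cumulative regret for kernel classes. For a $\nu$-smooth function with a nondegenerate maximum and noisy evaluations, the sequential simple regret rate is $n^{-(\nu-1)/\nu}$ (Polyak and Tsybakov, 1990). Belitser et al. (2012) attain it by fitting polynomials on shrinking neighborhoods, using two batches when $d<2\nu(\nu-2)$. Loginov et al. (2026, Theorem 2) prove a worst-case lower bound with exponent $\frac2d\sum_{i=1}^N(\nu-1)^i$ for $N$ batches, and deduce that $\Omega(\log d)$ batches are needed.

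Special cases of our formulas have these forms, with $p$ in place of $d$. However, a batch lower bound does not restrict our stages, each of which may contain $n$ adaptive rounds. Our exponents are also tight for every number of stages and every combination of noise. They include a term, due to uncertainty about which outcomes are achievable, that has no counterpart for one function.

We borrow several ideas. The local fits follow Belitser et al. Localized bump perturbations are standard in lower bounds (e.g., Bull, 2011). The induction over stages is in the spirit of pointer chasing (Nisan and Wigderson, 1993). Pareto critical sets and their dimension go back to Smale (1973), and measuring utility along a reference line goes back to Wold (1943).

## 3 BOPE WITH A FIXED NUMBER OF STAGES

### 3.1 Workflow

Let $\mathcal X=[0,1]^d$ and $k\ge2$, and fix noise levels $\sigma,\lambda\ge0$. An experiment at $x\in\mathcal X$ returns $f(x)$ plus $N(0,\sigma^2I)$ noise. In a query $(y,y')\in\mathbb R^k\times\mathbb R^k$, the DM chooses $y$ with probability
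$$\Phi\left(\frac{g(y)-g(y')}{\sqrt2\lambda}\right).$$
If $\lambda=0$, the DM chooses $y$ exactly when $g(y)\ge g(y')$. Noise is independent across observations.

An *$s$-stage policy* performs at most $n$ experiments in each odd stage and at most $m=\lceil n^\mu\rceil$ queries in each even stage, where $\mu>0$. Each choice may depend on a random seed and on all earlier observations, including those of the current stage. The policy then recommends $\hat x\in\mathcal X$. The regret of a design is $R(x)=\max F-F(x)$.

A policy *with $r$ PE stages* has $s=2r+1$, so it begins and ends with experiments. Limits are taken as $n\to\infty$, with all other parameters fixed.

### 3.2 Outcome and Preference Models

The coordinates of $f$ and the function $g$ are independent Gaussian processes with infinitely differentiable means. Their kernels are Matérn, with arbitrary amplitudes and length scales. The smoothness is $\nu_f>2$ for $f$ and $\nu_g>2$ for $g$.

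### 3.3 Regular Optima

Put $p=\min\{d,k-1\}$. A pair $(f,g)$ of $C^2$ functions is *regular* if:

1. $F$ has a unique maximizer $x^*$, which is interior, and $\nabla^2F(x^*)\prec0$;
2. $\nabla g(y^*)\ne0$, where $y^*=f(x^*)$;
3. $Df(x^*)$ has rank $p$.

Since $Df(x^*)^\top\nabla g(y^*)=0$, this rank is the largest possible. Let $\mathcal R$ be the event that the pair is regular. It has positive probability, as shown in §B.1 of the supplementary material (SM).

## 4 OPTIMAL REGRET EXPONENTS

### 4.1 The Exponents

We motivate the definition with an informal count. Knowing a $\nu$-smooth function at resolution $\delta$ means knowing its values to within $\delta^\nu$ and its gradient to within $\delta^{\nu-1}$. On one cube of side $\delta$, this takes about $\delta^{-\kappa}$ observations, where
$$\kappa_f=2\nu_f\,\mathbf 1\{\sigma>0\},\qquad \kappa_g=2\nu_g\,\mathbf 1\{\lambda>0\}.$$

If $g$ is known at resolution $\delta$, the candidates for $x^*$ fill a $p$-dimensional patch of radius $\delta^{\nu_g-1}$. If $f$ is known at resolution $\delta$, the candidates for $y^*$ fill a region of width $\delta^{\nu_f-1}$ in $p$ directions and $\delta^{\nu_f}$ in the other $k-p$. Suppose one function is known at resolution $n^{-h'}$. Reaching resolution $n^{-h}$ on the other should then take $n^{\mathrm{cost}(h,h')}$ observations, where
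$$
\begin{aligned}
\mathrm{cost}_f(h,h')&=\kappa_fh+p\,\{h-(\nu_g-1)h'\}^+,\\
\mathrm{cost}_g(h,h')&=\kappa_gh+p\,\{h-(\nu_f-1)h'\}^++(k-p)\{h-\nu_fh'\}^+.
\end{aligned}
$$

Formally, let $(\mathrm{cost}_j,\nu_j,\kappa_j,b_j)$ be $(\mathrm{cost}_f,\nu_f,\kappa_f,1)$ for odd $j$ and $(\mathrm{cost}_g,\nu_g,\kappa_g,\mu)$ for even $j$. Starting from $h_0=0$, define $h_j$, $a_j$ and $\alpha_s$ by
$$\mathrm{cost}_j(h_j,h_{j-1})=b_j,\qquad a_j=(\nu_j-1)h_j,\qquad \alpha_s=\min\{a_{s-1},a_s\}.\tag{1}$$
The solution $h_j$ is unique and positive. It is continuous in the parameters and nondecreasing in $h_{j-1}$. By induction, $h_{j+2}\ge h_j$. Finally, let
$$\bar a_f=\frac{\nu_f-1}{\kappa_f},\qquad \bar a_g=\frac{\mu(\nu_g-1)}{\kappa_g},\qquad\bar\alpha=\min\{\bar a_f,\bar a_g\},$$
where division by zero gives $\infty$.

### 4.2 Matching Lower and Upper Bounds

**Theorem 1.** *Assume the priors of §3.2, and fix $s\ge2$ and $\varepsilon>0$.*

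*(a) Every sequence of $s$-stage policies satisfies*
$$\mathbb P\big(R(\hat x)\le n^{-2\alpha_s-\varepsilon}\mid\mathcal R\big)\to0.$$

*(b) If $\sigma=0$ and $s$ is odd, the probability given $\mathcal R$ that such a policy evaluates any design with regret at most $n^{-2h_s-\varepsilon}$ tends to zero.*

*(c) If $\sigma+\lambda>0$, then (a) holds with $\bar\alpha$ in place of $\alpha_s$ for policies that interleave $O(n)$ experiments and $O(m)$ queries in any order.*

Part (a) also gives the unconditional bound $\mathbb E[R(\hat x)]\ge n^{-2\alpha_s-o(1)}$. Part (b) covers the convention of Lin et al. in which the DM finally picks the best evaluated design.

**Theorem 2.** *For each $s\ge2$ and $\varepsilon>0$, there is a sequence of $s$-stage policies with the following property. Let $(f,g)$ be any fixed regular pair such that $f$ is locally $C^\beta$ for all $\beta<\nu_f$ and $g$ is locally $C^\beta$ for all $\beta<\nu_g$. Then, with probability tending to one,*
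$$R(\hat x)\le n^{-2\alpha_s+\varepsilon}.$$
*If $\sigma=0$ and $s$ is odd, then also, with probability tending to one, some evaluated design has regret at most $n^{-2h_s+\varepsilon}$.*

Matérn paths have this smoothness, so the same conclusions hold under the prior given $\mathcal R$. We therefore call $2\alpha_s$ the *optimal exponent* for $s$ stages. The policy is described in SM §A, and all proofs are in SM §B.

## 5 THE NUMBER OF PE STAGES

### 5.1 Noise-Free Observations

**Corollary 1.** *Let $\nu_f=\nu_g=\nu>2$, $m=n$ and $\sigma=\lambda=0$. The optimal exponent with $r$ PE stages is*
$$\frac2p\sum_{i=1}^{2r}(\nu-1)^i.$$
*For $\nu=5/2$, a single PE stage of $n^\mu$ queries attains the exponent of two PE stages of $n$ queries if and only if*
$$\mu\ge\frac{53}8+\frac{45(k-p)}{8p}.$$

In this example, saving one interruption raises the number of comparisons from $2n$ to more than $n^{6.6}$.

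### 5.2 Probit Comparison Noise

**Corollary 2.** *Let $\nu_f=\nu_g=\nu>2$, $m=n$ and $\lambda>0$. The optimal exponent under unrestricted interleaving is $(\nu-1)/\nu$. The least number of PE stages that attains it is*
$$r^*=\min\Big\{r:a_{2r-1}\ge\frac1{2\nu}\Big\}=\frac{\log p}{2\log(\nu-1)}+O_\nu(1).$$
*In particular, $r^*=1$ if and only if $p\le2\nu(\nu-1)-\kappa_f$.*

| Noise | $p=2$ | $p=7$ | $p=40$ |
|---|---|---|---|
| None | 3.75, 12.19, 31.17 | 1.07, 3.48, 8.91 | 0.19, 0.61, 1.56 |
| Comparisons only | 0.60, 0.60, 0.60 | 0.60, 0.60, 0.60 | 0.17, 0.50, 0.60 |
| Both kinds | 0.60, 0.60, 0.60 | 0.47, 0.60, 0.60 | 0.16, 0.43, 0.60 |

*Table 1: Optimal exponents for $r=1,2,3$ PE stages, computed from (1) with $\nu_f=\nu_g=5/2$ and $m=n$.*

### 5.3 A Squared Exponential Utility Prior

**Theorem 3.** *Replace the kernel of $g$ by a squared exponential kernel, and let $\lambda>0$. The optimal exponent is $\min\{\mu,2\bar a_f\}$, both with one PE stage and under unrestricted interleaving.*

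Thus the choice of utility kernel can decide whether a second interruption improves the exponent.

## 6 CONCLUSION

For smooth Matérn priors and regular optima, recursion (1) gives the best regret exponent that any acquisition strategy can reach with a fixed number of stages. It also identifies the cases in which improvement requires another meeting with the DM.

The results are asymptotic in fixed dimension. Our policy has large constants and is meant to establish tightness. Its guarantee is in probability, and we do not claim a matching bound in expectation. We have not treated smoothness at most 2, boundary optima, or optima where $\nabla g$ vanishes. Nor do we determine the exponents of the strategies of Lin et al.

## References

Astudillo, R. and Frazier, P. I. (2020). Multi-attribute Bayesian optimization with interactive preference learning. *AISTATS*.

Astudillo, R., Lin, Z. J., Bakshy, E., and Frazier, P. I. (2023). qEUBO: A decision-theoretic acquisition function for preferential Bayesian optimization. *AISTATS*.

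Belitser, E., Ghosal, S., and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Annals of Statistics*, 40(6).

Bogachev, V. I. (1998). *Gaussian Measures*. AMS.

Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR*, 12.

Da Costa, N., Pförtner, M., Da Costa, L., and Hennig, P. (2023). Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886.

Kayal, A. et al. (2025). Bayesian optimization from human feedback: Near-optimal regret bounds. arXiv:2505.23673.

Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.

Lin, Z. J., Astudillo, R., Frazier, P. I., and Bakshy, E. (2022). Preference exploration for efficient Bayesian optimization with multiple outcomes. *AISTATS*. arXiv:2203.11382.

Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., and Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

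Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1).

Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26(2).

Smale, S. (1973). Global analysis and economics I. In *Dynamical Systems*. Academic Press.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wold, H. (1943). A synthesis of pure demand analysis. *Skandinavisk Aktuarietidskrift*, 26.

Wu, K. and Gardner, J. R. (2026). Knowledge gradient for preference learning. arXiv:2601.22335.

---

# Supplementary Material

Throughout, $B(z,\rho)$ is a closed Euclidean ball, $C$ is a constant that may change between lines, and $\tilde O$ hides powers of $\log n$. For a $k\times d$ matrix $A$, let $\mathrm{sv}(A)=\min_{|w|=1}|A^\top w|$. At a regular optimum, $\mathrm{sv}(Df(x^*))=0$.

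## A DETAILS ON THE POLICY

Choose a small $\eta\in(0,\min\{1,\mu\})$ such that $\beta_f=\nu_f-\eta$ and $\beta_g=\nu_g-\eta$ exceed 2. Define $\check h_j$ and $\check\alpha_s$ by (1), with $\nu_f,\nu_g,b_j$ replaced by $\beta_f,\beta_g,b_j-\eta$ and with $\kappa_f,\kappa_g$ unchanged. Choose $\gamma\in(0,\min\{\check h_1,\check h_2\})$ with $(d+5+\kappa_f+\kappa_g)\gamma<\eta$.

### A.1 Local Fits

A *level-$h$ cube* is a closed dyadic cube with side in $(n^{-h}/2,n^{-h}]$. To *fit* a function of smoothness $\nu$ on such a cube, measure it on an equispaced tensor grid with $\lceil\nu\rceil$ points per side, and form the tensor polynomial interpolant. Each noisy measurement averages $\lceil n^{2\nu h}\rceil$ observations.

We fit $f$, on cubes inside $\mathcal X$, and an increasing transform $G$ of $g$ defined below. The policy maintains:

- a set $S\subset\mathcal X$, with estimates $\hat f$ and $\hat A$ of $f$ and $Df$ from fits at a current level $h$;
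- a set $T\subset\mathbb R^k$, with an estimate $\hat w$ of $\nabla G$ from fits at a current level $h'$.

The corresponding tolerances are
$$e_0=n^{-\beta_fh},\qquad e_f=n^{-(\beta_f-1)h},\qquad e_g=n^{-(\beta_g-1)h'}.$$

### A.2 The First Stage

Fit $f$ on all level-$\gamma$ cubes, and call the result $\hat f_0$. Treat each such cube $Q$ separately. Start from $S=Q$ and $h=\gamma$, and repeat the following until $h=\check h_1$:

1. Remove from $S$ the points with $\mathrm{sv}(\hat A(x))>e_f$.
2. Replace $h$ by $\min\{(\beta_f-1)h,\check h_1\}$.
3. Fit $f$ on the level-$h$ cubes that meet $S$.

Abandon $Q$ if it would need more than $n^{1-\eta}\log n$ experiments. Finally, let $S$ be the union of the sets from the remaining cubes.

### A.3 The Start of the First PE Stage

If $\lambda>0$, let $G(y)=\Phi((g(y)-g(0))/(\sqrt2\lambda))$. The query $(y,0)$ is a Bernoulli observation with mean $G(y)$. For each center $c$ of a level-$\gamma$ cube, estimate $G(\hat f_0(c))$ from $\lceil n^{5\gamma}\rceil$ queries. Let $c_0$ have the largest estimate, and put $y_0=\hat f_0(c_0)$.

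If $\lambda=0$, find the center $c_0$ that maximizes $g(\hat f_0(c))$ by a tournament, and put $y_0=\hat f_0(c_0)$. Next find the signed coordinate vector $v$ that maximizes $g(y_0+v/\log n)$. Define $G$ near $y_0$ by
$$g(y_0+G(y)v)=g(y).$$
Measure $G(y)$ to within $n^{-\nu_gh'}$ by bisection on $[-1/\log n,1/\log n]$. This takes $O(\log n)$ queries.

In both cases, intersect $S$ with $B(c_0,n^{-\gamma/2})$. Set $T=B(y_0,n^{-\gamma/2})$ and $h'=\gamma/2$, and fit $G$ on the level-$h'$ cubes that meet $T$.

### A.4 Refinement

Call $(x,y)\in S\times T$ *plausible* if
$$|y-\hat f(x)|\le e_0,\qquad \mathrm{sv}(\hat A(x))\le e_f,\qquad|\hat A(x)^\top\hat w(y)|\le(e_f+e_g)\log n.$$
Stage $j\ge2$ repeats the appropriate step below until its level equals $\check h_j$.

- **Odd $j$.** Replace $S$ by the set of first components of plausible pairs. Replace $h$ by $\min\{(\beta_f-1)h,\check h_j\}$. Fit $f$ on the level-$h$ cubes that meet $S$.
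- **Even $j$.** Replace $T$ by the set of second components of plausible pairs. Replace $h'$ by $\min\{(\beta_g-1)h',\check h_j\}$. Fit $G$ on the level-$h'$ cubes that meet $T$.

The number of steps does not depend on $n$. After stage $s$, recommend the first component of any plausible pair. If none exists, or if a budget would be exceeded, stop and recommend an arbitrary design. All these sets are semialgebraic, so the choices can be made measurably.

## B THEORETICAL RESULTS

### B.1 Preliminaries

We use the following known facts. Here $\mathbb H$ is the reproducing kernel Hilbert space of a Gaussian process $\varphi$.

- **(P1)** Matérn-$\nu$ paths are almost surely locally $C^\beta$ for all $\beta<\nu$. Squared exponential paths are $C^\infty$ (Da Costa et al., 2023).
- **(P2)** For a Matérn-$\nu$ kernel on $\mathbb R^D$, $\mathbb H$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm (Wendland, 2005, Chapter 10).
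- **(P3)** If $\psi_1,\dots,\psi_q\in\mathbb H$ have invertible Gram matrix $\Gamma$, then $\varphi=\varphi^\circ+\sum_i\xi_i\psi_i$, where $\xi\sim N(0,\Gamma^{-1})$ is independent of $\varphi^\circ$. On a separable Banach space, the support of a Gaussian law is its mean plus the closure of $\mathbb H$ (Bogachev, 1998, Chapter 3).

To see that $\mathbb P(\mathcal R)>0$, let $x_\circ$ be the center of $\mathcal X$. The pair
$$f(x)=(x_1,\dots,x_p,0,\dots,0,-|x-x_\circ|^2),\qquad g(y)=y_k$$
is regular. It remains regular under perturbations that are small in $C^2$ on suitable compact cubes. For both kernel families, $\mathbb H$ contains all products of polynomials with a fixed Gaussian function, so it is dense in $C^2$ of any cube. The claim follows from (P3).

By Taylor's theorem and compactness, each regular pair satisfies
$$C^{-1}|x-x^*|^2\le R(x)\le C|x-x^*|^2\quad\text{for all }x\in\mathcal X,\tag{2}$$
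where $C$ depends on the pair.

### B.2 Proof of Theorem 1

Fix $\beta\in(2,\min\{\nu_f,\nu_g,3\})$. Let $\mathcal R_L$ be the set of regular pairs such that:

- $B(x^*,1/L)\subset\mathcal X$ and $\nabla^2F(x^*)\preceq-I/L$;
- $\|f\|_{C^\beta(\mathcal X)}\le L$ and $\|g\|_{C^\beta(B(y^*,1))}\le L$;
- $|\nabla g(y^*)|$ and the nonzero singular values of $Df(x^*)$ are at least $1/L$.

These events increase to $\mathcal R$ up to a null set, so we may fix $L$. Constants in this subsection depend on $L$ and the model, but not on the policy. There is $\rho_0>0$ such that, on $\mathcal R_L$, the ball $B(x^*,3\rho_0)$ lies in $\mathcal X$, and on it $|f-y^*|\le1/2$ and $\nabla^2F\preceq-I/(2L)$.

We pad the policy with ignored observations so that it uses its full budgets. A *history* consists of the seed and all observations up to a fixed time. The *sites* of $f$ are the evaluated designs. The sites of $g$ are the outcome vectors that appear in queries. Both are counted with multiplicity.

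**Definition 1.** In a given history, $f$ is *$\delta$-sparse* if it has fewer than $\delta^{-\kappa_f}$ sites in $B(x^*,3\delta)$. Likewise, $g$ is *$\delta$-sparse* if it has fewer than $\delta^{-\kappa_g}$ sites in $B(y^*,3\delta)$. When $\kappa=0$, this means that the ball contains no site.

Let $\varphi$ be $f$ or $g$, with parameters $\nu,\kappa$ and domain dimension $D$. Fix a smooth function $\chi$ that equals 1 on $B(0,1)$ and vanishes outside $B(0,2)$. For a deterministic center $c$ and $\delta\le1$, put $\ell=\delta^{\nu-1}$ and define
$$
\begin{aligned}
\psi_\xi(x)&=\ell\,\chi\big(\tfrac{x-c}\delta\big)\big(\delta u+M(x-c)\big),&&\xi=(u,M)\in\mathbb R^k\times\mathbb R^{k\times d},&&\text{if }\varphi=f,\\
\psi_\xi(y)&=\ell\,\chi\big(\tfrac{y-c}\delta\big)\,\xi^\top(y-c),&&\xi\in\mathbb R^k,&&\text{if }\varphi=g.
\end{aligned}
$$
Both have the form $\delta^\nu\phi_\xi((\cdot-c)/\delta)$ for a fixed injective linear family $\phi_\xi\in C_c^\infty$. Hence $\|\psi_\xi\|_\infty\le C\delta^\nu|\xi|$. By (P2) and a change of variables,
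$$\|\psi_\xi\|_{\mathbb H}^2\asymp\int(\delta^2+|\omega|^2)^{\nu+D/2}\,|\widehat{\phi_\xi}(\omega)|^2\,d\omega\asymp|\xi|^2,$$
uniformly in $c$ and $\delta$.

Use (P3) to write $\varphi=\varphi^c+\psi_{\xi_c}$. The covariance of $\xi_c$ and its inverse are uniformly bounded. Let $\mathcal G_c$ be the $\sigma$-field generated by the history, $\varphi^c$ and the other function. Let $N_c$ be the number of sites of $\varphi$ in $B(c,2\delta)$.

The first lemma shows that $\xi_c$ remains uncertain unless that ball is heavily sampled.

**Lemma 1.** *On the event $N_c<\delta^{-\kappa}$, the conditional law of $\xi_c$ given $\mathcal G_c$ has the following property. If a Borel set $E$ meets every translate of a subspace $W$ in $(\dim W)$-dimensional volume at most $V$, then $E$ has probability at most $CV$.*

*Proof.* We first show that this law has a density $e^{-U}$ with $\nabla^2U\preceq C_1I$ for a constant $C_1$.

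Suppose $\varphi$ is observed exactly, so that $N_c=0$. Fix the seed, the noise, $\varphi^c$ and the other function. A run that avoids $B(c,2\delta)$ for one value of $\xi_c$ is the same for every value. Thus the conditional law is the prior law, which has the required form.

Suppose $\varphi$ is observed with noise. By Bayes' rule, $U$ is, up to a constant, the prior quadratic form plus the negative log-likelihoods of the observations of $\varphi$. Only observations with a site in $B(c,2\delta)$ depend on $\xi_c$. Each adds at most $C\delta^{2\nu}I$ to the Hessian. For queries, this uses $0<-(\log\Phi)''<1$. Since $N_c\delta^{2\nu}<1$, the claim follows.

Now condition further on a translate of $W$, and let $q=\dim W$. The resulting density $e^{-U_W}$ satisfies the same Hessian bound. At any point $\xi$ of the translate,
$$1\ge e^{-U_W(\xi)}\int_W e^{-\nabla U_W(\xi)^\top t-C_1|t|^2/2}\,dt\ge e^{-U_W(\xi)}(2\pi/C_1)^{q/2}.$$
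So this density is bounded by a constant. Averaging over translates proves the lemma. ∎

The next two lemmas show that a sparse function hides the optimum, even when the other function is revealed in full.

**Lemma 2.** *Let $z\in\mathcal X$ be determined by the history. For all small $\delta$ and all $\rho>0$,*
$$\mathbb P\big(\mathcal R_L,\ g\text{ is }\delta\text{-sparse},\ |x^*-z|\le\rho\big)\le C\min\{1,\rho/\delta^{\nu_g-1}\}^p.$$

*Proof.* Take $\varphi=g$. We may assume $\rho\le\ell=o(\delta)$. Fix a lattice in $\mathbb R^k$ with covering radius $\delta/2$. Partition the sample space according to the lattice point $c$ closest to $f(z)$, with a fixed rule for ties. The part corresponding to $c$ belongs to $\mathcal G_c$. On that part, the event in the lemma implies $|y^*-c|<\delta$, and hence $N_c<\delta^{-\kappa_g}$.

Condition on $\mathcal G_c$. Let $E$ be the set of $\xi$ for which $(f,g^c+\psi_\xi)$ is in $\mathcal R_L$ and has its maximizer in $B(z,\rho)$. If $E$ is nonempty, choose one element, with maximizer $\bar x$. Let $W$ be the range of $Df(\bar x)$, which has dimension $p$.

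Suppose $\xi,\xi+\zeta\in E$ with $\zeta\in W$. Denote their objectives by $F,F'$ and their maximizers by $x,x'$. Since $|f(x')-c|<\delta$,
$$0=\nabla F'(x')=\nabla F(x')+\ell\,Df(x')^\top\zeta.$$
Here $|\nabla F(x')|\le C|x'-x|\le C\rho$, while $|Df(x')^\top\zeta|\ge(1/L-C\rho)|\zeta|$. Therefore $|\zeta|\le C\rho/\ell$. Apply Lemma 1 with $V=C(\rho/\ell)^p$ and sum over the partition. ∎

**Lemma 3.** *Let $z$ be determined by the history, let $\ell=\delta^{\nu_f-1}$, and let $\mathcal A$ be the event that $\mathcal R_L$ holds and $f$ is $\delta$-sparse. For all small $\delta$ and all $\rho>0$,*
$$
\begin{aligned}
\mathbb P(\mathcal A,\ |x^*-z|\le\rho)&\le C\min\{1,\rho/\ell\}^p+\tau(\delta)&&\text{if }z\in\mathcal X,\\
\mathbb P(\mathcal A,\ |y^*-z|\le\rho)&\le C\min\{1,\rho/\ell\}^p\min\{1,\rho/(\delta\ell)\}^{k-p}+\tau(\delta)&&\text{if }z\in\mathbb R^k,
\end{aligned}
$$
*where $\tau(\delta)$ tends to zero faster than every power of $\delta$.*

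*Proof.* Take $\varphi=f$. We may assume $\rho\le\ell$. Let $c$ range over a grid in $\mathcal X$ with spacing of order $\delta$ and covering radius at most $\delta/2$. Put $\Lambda=\log(1/\delta)$. The event $\mathcal B=\{\max_c|\xi_c|\le\Lambda\}$ fails with probability at most $\tau(\delta)=C\delta^{-d}e^{-\Lambda^2/C}$.

Given $\mathcal G_c$, write $f_\xi=f^c+\psi_\xi$ and $F_\xi=g\circ f_\xi$. Let $E_c$ consist of those $\xi$ with $|\xi|\le\Lambda$ such that:

- $(f_\xi,g)\in\mathcal R_L$, with maximizer in $B(c,\delta/2)$;
- the maximizer (for the first bound) or its outcome (for the second) lies in $B(z,\rho)$.

On $\mathcal B$, the event to be bounded implies that $\xi_c\in E_c$ and $N_c<\delta^{-\kappa_f}$ for some $c$.

*Step 1: few of the sets $E_c$ are nonempty.* Suppose $\bar\xi\in E_c$, with maximizer $\bar x$. Put
$$A=Df_{\bar\xi}(\bar x),\qquad w=\nabla g(f_{\bar\xi}(\bar x)),\qquad H=-\nabla^2F_{\bar\xi}(\bar x).$$
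For every $|\xi|\le\Lambda$, the derivatives of $f_\xi-f_{\bar\xi}$ of order $i\le2$ are $O(\Lambda\delta^{\nu_f-i})$. Since $\nu_f>2$, we have, uniformly on $B(c,\delta)$ as $\delta\to0$,
$$Df_\xi=A+O(\delta),\qquad\nabla g(f_\xi)=w+O(\delta),\qquad\nabla^2F_\xi=-H+o(1).\tag{3}$$
For the same reason,
$$|\nabla F_\xi(c)|\le C\delta,\qquad\nabla^2F_\xi\preceq-I/(4L)\ \text{ on }B(c,2\rho_0).\tag{4}$$

On $\mathcal B$, the actual objective therefore satisfies (4) at every $c$ with $E_c\neq\emptyset$. By strong concavity, two such centers within $2\rho_0$ of each other are within $C\delta$. Hence there are at most $C$ of them. Off $\mathcal B$, there are at most $C\delta^{-d}$. Their expected number is thus bounded by a constant.

*Step 2: each $E_c$ has small slices.* Let
$$W=\{(u,wv^\top):u\in\ker A^\top,\ v\in\operatorname{range}A^\top\},$$
and let $W_0\subset W$ be the subspace with $u=0$. The vectors $u$ and $v$ range over spaces of dimensions $k-p$ and $p$.

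Suppose $\xi,\xi'\in E_c$ and $\xi'-\xi=(u,wv^\top)\in W$. Let $x,x'$ be their maximizers and $y,y'$ their optimal outcomes. Put $\Delta=x'-x$ and $\theta=\ell|v|+\delta\ell|u|$. On $B(c,\delta)$,
$$f_{\xi'}-f_\xi=\delta\ell u+O(\delta\ell|v|),\qquad Df_{\xi'}-Df_\xi=\ell wv^\top.$$
The chain rule and (3) give
$$\nabla F_{\xi'}(x')-\nabla F_\xi(x')=\ell|w|^2v+O(\delta\ell|u|)+o(\theta).$$
Also $\nabla F_{\xi'}(x')=0$ and $\nabla F_\xi(x')=-(H+o(1))\Delta$. Therefore
$$\Delta=\ell|w|^2H^{-1}v+O(\delta\ell|u|)+o(\theta).\tag{5}$$

For the first bound, take $u=0$. Then (5) gives $\ell|v|\le C|\Delta|\le C\rho$. Slices parallel to $W_0$ thus have volume at most $C(\rho/\ell)^p$.

For the second bound, (5) gives $|\Delta|\le C\theta$, so
$$y'-y=(f_{\xi'}-f_\xi)(x')+f_\xi(x')-f_\xi(x)=\delta\ell u+A\Delta+o(\theta).$$
The vectors $u$ and $A\Delta$ are orthogonal. Hence $\delta\ell|u|$ and $|A\Delta|$ are each at most $2\rho+o(\theta)$.

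Write $v=A^\top t$ with $|t|\le L|v|$. Then $t^\top AH^{-1}v=v^\top H^{-1}v\ge|v|^2/C$, so $|AH^{-1}v|\ge|v|/C$. Applying $A$ to (5) now gives $\ell|v|\le C\rho+o(\theta)$. It follows that $\theta\le C\rho$ for small $\delta$.

Slices parallel to $W$ therefore have volume at most $C(\rho/\ell)^p(\rho/(\delta\ell))^{k-p}$. Slices parallel to $W_0$ have volume at most $C(\rho/\ell)^p$. We use whichever bound is smaller.

Finally, apply Lemma 1 to each nonempty $E_c$, sum over $c$, and take expectations using Step 1. ∎

**Proof of Theorem 1.** For small $\eta>0$, define $\tilde h_j,\tilde a_j$ by (1), starting from $\tilde h_0=\eta$ and with $b_j+\eta$ in place of $b_j$. They converge to $h_j,a_j$ as $\eta\to0$. For small $\eta$ we have $\tilde h_2\ge\tilde h_0$, and hence $\tilde h_{j+2}\ge\tilde h_j$ for all $j$.

Put $\delta_j=n^{-\tilde h_j}$. Let $\mathcal L_j$ be the event that the function observed in stage $j$ is $\delta_j$-sparse at the end of that stage. The event $\mathcal L_0$ refers to $g$ before any query, and always holds. On $\mathcal L_j$, that function remains $\delta_j$-sparse throughout stage $j+1$, because it receives no new sites.

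Fix $j\ge1$. Consider a site chosen in a stage $i\le j$ of the same parity as $j$. Apply Lemma 2 for odd $j$, or Lemma 3 for even $j$, to the history just before this choice, with $\delta=\delta_{i-1}$ and $\rho=3\delta_j$. The probability that $\mathcal R_L\cap\mathcal L_{i-1}$ holds and the site lies within $3\delta_j$ of $x^*$, respectively $y^*$, is at most
$$Cn^{\kappa_j\tilde h_j-\mathrm{cost}_j(\tilde h_j,\tilde h_{i-1})}+\tau(\delta_{i-1})\le C\delta_j^{-\kappa_j}n^{-b_j-\eta}.$$
The inequality holds because $\tilde h_{i-1}\le\tilde h_{j-1}$ and the cost is nonincreasing in its second argument.

There are $O(n^{b_j})$ such sites. Markov's inequality gives
$$\mathbb P\big(\mathcal R_L\cap\mathcal L_0\cap\dots\cap\mathcal L_{j-1}\cap\mathcal L_j^{\,c}\big)\le Cn^{-\eta}.$$
So all of $\mathcal L_0,\dots,\mathcal L_s$ hold on $\mathcal R_L$, outside an event of vanishing probability.

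Both $\mathcal L_{s-1}$ and $\mathcal L_s$ describe the final history. Lemmas 2 and 3 with $z=\hat x$ show that
$$\mathbb P\big(\mathcal R_L,\ |\hat x-x^*|\le n^{-\tilde a_j-\eta}\big)\to0\qquad\text{for }j\in\{s-1,s\}.$$
Choose $\eta$ small in terms of $\varepsilon$, apply (2), and let $L\to\infty$. This proves (a).

If $\sigma=0$ and $s$ is odd, $\mathcal L_s$ says that no evaluated design lies within $3\delta_s$ of $x^*$. Together with (2), this proves (b).

For (c), note that the lemmas do not use the order of the observations. Let $n$ be large. If $\sigma>0$, the total budget alone makes $f$ $\delta$-sparse for $\delta=n^{-1/\kappa_f-\eta}$. If $\lambda>0$, it makes $g$ $\delta$-sparse for $\delta=n^{-\mu/\kappa_g-\eta}$. Apply the lemmas with $z=\hat x$ as before. ∎

### B.3 Proof of Theorem 2

Fix a pair as in the theorem. Constants may now depend on this pair. The following lemma shows that experiments need to cover only $p$ dimensions.

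**Lemma 4.** *For all sufficiently small $\rho$ and $\delta$, the set*
$$\{x\in B(x^*,\rho):\mathrm{sv}(Df(x))\le2\delta\}$$
*can be covered by $C(1+\rho/\delta)^p$ balls of radius $\delta$.*

*Proof.* This is immediate if $p=d$, so assume $p=k-1<d$. Let
$$A=Df(x^*),\qquad w^*=\frac{\nabla g(y^*)}{|\nabla g(y^*)|},\qquad J=\nabla^2(w^{*\top}f)(x^*).$$
Then $\ker A^\top$ is spanned by $w^*$. Let $P$ be the orthogonal projection onto $\ker A$. Since
$$\nabla^2F(x^*)=|\nabla g(y^*)|\,J+A^\top\nabla^2g(y^*)A,$$
the map $PJP$ is invertible on $\ker A$.

Take $x,x'$ in the set. Choose unit vectors $w,w'$ such that $|Df(x)^\top w|$ and $|Df(x')^\top w'|$ are at most $2\delta$. After a choice of signs, both vectors equal $w^*+o(1)$ as $\rho,\delta\to0$. Put $\Delta=x'-x$ and $\omega=w'-w$. Then
$$O(\delta)=Df(x')^\top w'-Df(x)^\top w=J\Delta+A^\top\omega+o(|\Delta|+|\omega|).\tag{6}$$
Since $\omega\perp w+w'$, we have $|\omega^\top w^*|=o(|\omega|)$, and so $|A^\top\omega|\ge|\omega|/C$. Thus (6) gives $|\omega|\le C(|\Delta|+\delta)$.

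Apply $P$ to (6) and use $PA^\top=0$. This gives $PJ\Delta=O(\delta)+o(|\Delta|)$, and therefore
$$|P\Delta|\le C\big(|(I-P)\Delta|+\delta\big).$$
Cover the $p$-dimensional ball $(I-P)B(x^*,\rho)$ by $C(1+\rho/\delta)^p$ cells of diameter $\delta$. The part of the set that projects into any one cell has diameter $O(\delta)$, which proves the lemma. ∎

**Proof of Theorem 2.** We check in turn the accuracy of the fits, the initialization, the plausible pairs and the budgets.

*Accuracy.* Gaussian and Hoeffding tail bounds apply conditionally on the past, and there are only polynomially many measurements. With probability tending to one, every average of $N$ observations is therefore within $N^{-1/2}\log n$ of its mean. We work on this event and take $n$ large.

Interpolation on the grid reproduces polynomials of degree less than $\lceil\nu\rceil$. After rescaling to the unit cube, it is a fixed bounded map from grid values to $C^1$. Take a noninteger $\beta'\in(\nu-\eta,\nu)$. By Taylor's theorem, a level-$h$ fit of a function with bounded $C^{\beta'}$ norm has error $O(n^{-\beta'h}+n^{-\nu h}\log n)$. The bound on its gradient error is $O(n^h)$ times larger. Consequently,
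$$|\hat f-f|\le e_0,\qquad\|\hat A-Df\|\le e_f,\qquad|\hat w-\nabla G|\le e_g\tag{7}$$
on the fitted cubes, provided $G$ has a bounded $C^{\beta'}$ norm. We verify this next.

*Initialization.* The center closest to $x^*$ has regret $O(n^{-2\gamma})$, and $|\hat f_0-f|\le n^{-2\gamma}$. When $\lambda>0$, the estimates in §A.3 have error at most $n^{-2\gamma}$, and $\Phi'$ is bounded below on the relevant bounded range. In both noise cases, $R(c_0)=O(n^{-2\gamma})$. By (2),
$$|c_0-x^*|+|y_0-y^*|=O(n^{-\gamma}).$$
So the two balls in §A.3 contain $x^*$ and $y^*$.

When $\lambda=0$, Taylor expansion shows that the selected direction satisfies $v^\top\nabla g(y^*)\ge|\nabla g(y^*)|/(2\sqrt k)$. The derivative of $t\mapsto g(y_0+tv)$ is then bounded away from zero on a fixed interval around zero. By the inverse function theorem, $G$ is defined on a fixed ball around $y^*$ and has the smoothness of $g$, with norms bounded uniformly in $n$. Every fitted point has $|G(y)|\le C|y-y_0|=O(n^{-\gamma/2})$, so the bisection is valid. When $\lambda>0$, the smoothness of $G$ is immediate.

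In both cases, near $y^*$, the gradient $\nabla G$ equals $\nabla g$ times a scalar that is bounded above and away from zero.

*Plausible pairs.* By (7), the first stage never removes $x^*$. By Lemma 4, a cube containing $x^*$ needs $O(n^{(\kappa_f+p)\check h_1})=O(n^{1-\eta})$ experiments, so it is not abandoned. By (7) and $Df(x^*)^\top\nabla G(y^*)=0$, the pair $(x^*,y^*)$ is plausible at every later step.

Conversely, let $(x,y)$ be plausible. By (7),
$$|y-f(x)|\le2e_0,\qquad\mathrm{sv}(Df(x))\le2e_f,\qquad|\nabla F(x)|\le C(e_f+e_g)\log n.$$
Since $x=x^*+o(1)$ and $F$ is strongly concave near $x^*$, it follows that
$$|x-x^*|\le\rho:=C(e_f+e_g)\log n.\tag{8}$$

*Budgets.* The first stage uses $\tilde O(n^{d\gamma+1-\eta}+n^\eta)=o(n)$ experiments. The initialization in §A.3 uses $\tilde O(n^\eta)=o(m)$ queries.

Consider a refinement step in stage $j$ that moves to level $h^+\le\check h_j$, and put $\delta=n^{-h^+}$. The tolerances below are those before the step.

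If $j$ is odd, then $e_f\le\delta$. By (8) and Lemma 4, the new set $S$ meets $\tilde O((1+e_g/\delta)^p)$ cubes. Each takes $O(\delta^{-\kappa_f})$ experiments. Since $e_g=n^{-(\beta_g-1)\check h_{j-1}}$, the definition of $\check h_j$ bounds the total by $\tilde O(n^{1-\eta})$.

If $j$ is even, then $e_g\le\delta$. By (8) and Taylor expansion, the new set $T$ lies within $C(\rho^2+e_0)$ of $y^*+Df(x^*)B(0,\rho)$. This last set lies in a $p$-dimensional ball of radius $C\rho$. Since $\beta_f>2$, we have $e_f^2\le e_0$, and so $\rho^2=\tilde O(e_0+\delta)$. Thus $T$ meets
$$\tilde O\big((1+e_f/\delta)^p(1+e_0/\delta)^{k-p}\big)$$
cubes. Each takes $\tilde O(\delta^{-\kappa_g})$ queries. Since $e_f=n^{-(\beta_f-1)\check h_{j-1}}$ and $e_0=n^{-\beta_f\check h_{j-1}}$, the definition of $\check h_j$ bounds the total by $\tilde O(n^{\mu-\eta})$.

There are boundedly many steps, so no budget is exceeded.

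*Conclusion.* After stage $s$, (8) and (2) give $R(\hat x)=\tilde O(n^{-2\check\alpha_s})$. If $s$ is odd, $f$ has been fitted on a level-$\check h_s$ cube containing $x^*$, so some evaluated design has regret $O(n^{-2\check h_s})$. As $\eta\to0$, we have $\check\alpha_s\to\alpha_s$ and $\check h_s\to h_s$. Choosing $\eta$ small proves both claims. ∎

### B.4 Proofs of Corollaries 1 and 2

Write $\bar a_j$ for $\bar a_f$ or $\bar a_g$, according to the parity of $j$. The positive parts in $\mathrm{cost}_j(h,h_{j-1})$ all vanish exactly when $h\le a_{j-1}$. Hence $a_j\le\bar a_j$, with equality if and only if $a_{j-1}\ge b_j/\kappa_j$. If equality fails, then $h_j>a_{j-1}$. Also $p(h_j-a_{j-1})\le b_j$. Therefore
$$\min\{\bar a_j,(\nu_j-1)a_{j-1}\}\le a_j\le(\nu_j-1)(a_{j-1}+b_j/p).\tag{9}$$
In the settings of both corollaries, (9) gives $a_{2r+1}\ge a_{2r}$, so $\alpha_{2r+1}=a_{2r}$.

**Proof of Corollary 1.** The sequence $h_j=a_{j-1}+1/p$ solves (1). Indeed, for even $j$ we have $h_{j-1}\ge1/p$. Thus $h_j\le\nu h_{j-1}$, and the last term of $\mathrm{cost}_g$ vanishes. It follows that $a_j=p^{-1}\sum_{i=1}^j(\nu-1)^i$.

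For $\nu=5/2$, this gives $h_1=1/p$ and $h_4=65/(8p)$. One PE stage of $n^\mu$ queries reaches this level exactly when $\mu\ge\mathrm{cost}_g(65/(8p),1/p)$, which is the stated threshold. ∎

**Proof of Corollary 2.** Here $\bar\alpha=\bar a_g=(\nu-1)/(2\nu)$. We have $a_{2r}=\bar\alpha$ exactly when $a_{2r-1}\ge1/(2\nu)$. By Theorem 1(c), no interleaving gives a larger exponent.

The identity $a_1=(\nu-1)/(\kappa_f+p)$ gives the condition for $r^*=1$. Iterating (9) yields
$$\min\Big\{\bar\alpha,\frac{(\nu-1)^j}{2\nu+p}\Big\}\le a_j\le\frac{(\nu-1)^{j+1}}{(\nu-2)p}.$$
Since $\bar\alpha>1/(2\nu)$, the estimate of $r^*$ follows. ∎

### B.5 Proof of Theorem 3

By (P1), Theorem 2 applies with any finite $\nu_g>2$. For large $\nu_g$ we have $\mu/(2\nu_g)\le a_1$, so $a_2=\mu(\nu_g-1)/(2\nu_g)$. By (9), $\alpha_3\ge\min\{a_2,\bar a_f\}$. Taking $\nu_g$ large proves the upper bound with one PE stage.

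For the lower bound, Lemma 3 uses only the independence and smoothness of $g$. As in Theorem 1(c), the exponent is therefore at most $2\bar a_f$.

It remains to bound the exponent by $\mu$. Let $K$ be the kernel of $g$. Repeat the proof of Lemma 2 with $\delta=m^{-1/4}$, $\ell=m^{-1/2}$ and
$$\psi_\xi(y)=\ell\,\frac{K(y,c)}{K(c,c)}\,\xi^\top(y-c).$$
This function is a linear combination of the derivatives $\partial_{c_i}K(\cdot,c)\in\mathbb H$. Its Hilbert norm and supremum norm are both $O(\ell|\xi|)$. Wherever the $O(m)$ queries are placed, the Hessian in Lemma 1 is at most $C\ell^2(1+m)I\preceq CI$. So the conclusion of Lemma 1 holds without any condition on $N_c$.

On $B(c,\delta)$ we have $\nabla\psi_\zeta=\ell(\zeta+o(|\zeta|))$, which preserves the bound $|\zeta|\le C\rho/\ell$. Thus
$$\mathbb P(\mathcal R_L,\ |\hat x-x^*|\le\rho)\le C(\rho\sqrt m)^p.$$
Taking $\rho=m^{-1/2}n^{-\varepsilon/4}$, applying (2) and letting $L\to\infty$ completes the proof. ∎
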